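\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,parskip}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\mpg}{\mathrm{mp}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Average Causal Effect Estimation under Primal Fixability:\\ Beyond Bounded Density Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo and Nabi proved that estimators of a primal fixable causal effect are asymptotically linear when certain products of nuisance errors are $o_P(n^{-1/2})$. They assume bounds on the true and fitted density ratios, and these bounds already fail for Gaussian mediators. We remove them and determine what replaces the product conditions. Suppose that the inverse treatment probabilities have $\gamma$ moments. The difficulty of the problem is governed by the number $s$ of alternations between the treatment's district and its complement along a path to the outcome. For bounded outcomes, root-$n$ estimation requires $\gamma\ge 1/(2^{1/s}-1)$, and each product of errors must be replaced by a product of explicit fractional powers. We construct one-step estimators from fitted density ratios and from fitted treatment probabilities, and prove error bounds, asymptotic linearity and multiple robustness for every primal fixable graph. Matching lower bounds for black-box nuisance fits hold in the graph's own factorization model whenever the treatment is in the Markov pillow of the outcome. The estimator based on treatment probabilities attains the minimax rate without knowing the degree of overlap, the tails of the outcome or the nuisance errors. Strict overlap gives back the product conditions.
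\end{abstract}

\section{Introduction}

Unmeasured confounding need not prevent identification of an average causal effect. In a directed acyclic graph (DAG) with hidden variables, it is enough that the treatment be \emph{primal fixable}, meaning that no bidirected path joins it to one of its children \cite{TP,BNS}. The back-door and front-door models are the simplest examples.

Estimation in this class is well understood when the weights are bounded. Bhattacharya, Nabi and Shpitser \cite{BNS} derived the influence function, and Jung, Tian and Bareinboim \cite{JTB} gave estimators built from regressions and weights. Guo and Nabi \cite{GN} wrote the influence function in terms of sequential regressions and products of density ratios. Their Theorems 4 and 6 list the products of nuisance errors whose negligibility gives asymptotic linearity, for ratios fitted directly and through Bayes' rule respectively. Later work addresses efficiency under Verma constraints \cite{NGL,Wei} and longitudinal path-specific effects \cite{OHN}.

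Unbounded weights have been studied mainly for back-door adjustment. Khan and Tamer \cite{KT} showed that weak overlap can rule out root-$n$ estimation, and Ma and Wang \cite{MW} analyzed trimming. Dorn \cite{Dorn} gave conditions for valid inference with a thresholded doubly robust estimator, including $L^2$ conditions in which the propensity error carries a tail-dependent exponent. This is the closest precedent for our rate conditions. Van der Laan et al.\ \cite{vdL} stabilize inverse weights by calibration. Under strict overlap, Jin and Syrgkanis \cite{JS} proved that the product of errors is optimal in the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman \cite{BKW}.

Three difficulties arise beyond the back-door model. \emph{First}, the weights are products of dependent ratios, and it is unclear how much overlap a given graph needs. \emph{Second}, the error in one ratio is magnified by the others. The proofs in \cite{GN} prevent this by assuming that partial products of true and fitted ratios are bounded, which is false in the Gaussian design of their first simulation. \emph{Third}, a fitted weight may be large because the true weight is large or because the fit is wrong, and the two cases call for different treatment.

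We resolve these difficulties under a single moment condition on the treatment probabilities. Theorems~\ref{thm:ratio} and~\ref{thm:bayes} and Corollary~\ref{cor:al} extend the one-step parts of Theorems 4 and 6 of \cite{GN} to unbounded ratios. Theorem~\ref{thm:lower} gives matching lower bounds, with no logarithmic gap. To our knowledge, neither the overlap threshold nor the minimax rate has appeared for the front-door model or any deeper primal fixable graph.

Section~\ref{sec:model} introduces the model and the depth of a graph. Section~\ref{sec:est} defines the estimators, Section~\ref{sec:asymp} gives their properties, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:disc} discusses what remains open. Proofs are in the appendix.

\section{Primal fixable effects: from graphs to layers}\label{sec:model}

\subsection{The identifying functional and the overlap condition}

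Let $\G$ be an acyclic directed mixed graph on observed variables $O$, with a binary primal fixable treatment $A$ and an outcome $Y$. Fix a topological order in which the non-descendants $X$ of $A$ precede $A$ and $Y$ is last. The Markov pillow $\mpg(v)$ consists of the other members of the district of $v$ and the parents of that district, in the subgraph on $v$ and its predecessors. Let $\mathcal P(\G)$ be the set of laws that factorize as $\prod_v P(v\mid \mpg(v))$. It contains the observed margin of every hidden-variable DAG model that projects to $\G$. For mb-shielded graphs it encodes all equality constraints \cite{BNS}.

Fix a treatment level $a_0$ and put $a_1=1-a_0$. For a post-treatment variable $v$, let $a_v=a_1$ if $v$ is in the district of $A$, and $a_v=a_0$ otherwise. By \cite{TP} and \cite[Lemma 1]{GN}, $\E[Y(a_0)]$ is identified by
\begin{equation}\label{eq:id}
\psi=\E[\I(A=a_0)Y]+P(A=a_1)\int y\;dP(x\mid a_1)\prod_{v\succ A}dP(v\mid \mpg(v))\big|_{A=a_v}.
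\end{equation}
The average causal effect is a difference of two such means.

Write $\|\cdot\|_t$ for the $L^t(P)$ norm, or quasi-norm if $t<1$. We assume that $P\in\mathcal P(\G)$ and that, for some $\gamma\in(0,\infty]$ and $m\in[2,\infty]$,
\begin{equation}\label{eq:overlap}
\max_{a\in\{0,1\}}\big\|1/P(A=a\mid O\setminus\{A,Y\})\big\|_\gamma\le\Gamma,\qquad \|Y\|_m\le K .
\end{equation}
Strict overlap is the case $\gamma=\infty$. Throughout,
\[
\kappa=1+1/\gamma,\qquad \theta=1/\kappa,\qquad \|U\|_{[z]}=\|U\|_{1/(1-z)}\quad(0\le z\le1).
\]
Thus $\|\cdot\|_{[z]}$ increases with $z$ and is dual to $\|\cdot\|_{1/z}$.

\subsection{Layerings and the depth of a graph}

Draw an arrow $u\to v$ whenever $u\in\mpg(v)$. Merge the proper ancestors of $A$ in this DAG, if there are any, into one node $X^\circ$, and delete $A$. We call the result the \emph{pillow graph}. Its \emph{active} nodes are $X^\circ$, which has type $a_1$, and the post-treatment variables $v$ with $A\in\mpg(v)$, which have type $a_v$.

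\begin{definition}
A \emph{layering} of length $s$ is a partition $(V_0,\dots,V_s)$ of an ancestral set of the pillow graph, with alternating treatment levels $b_{k+1}=1-b_k$, such that $Y\in V_s$, no arrow points to an earlier layer, and every active node in $V_k$ has type $b_k$. Empty layers are allowed. The \emph{depth} $D(\G)$ is the largest number of changes of type between successive active nodes on a directed path of the pillow graph that ends at $Y$.
\end{definition}

Every graph has a \emph{standard} layering: take $V_0=X$ and $b_0=a_1$, and cut the post-treatment variables into maximal runs of equal $a_v$. A sparse graph may have much shorter layerings. We fix any layering with $s\ge1$; the case $s=0$ involves only sample means. We assume that
\[
\eta:=\kappa^{-s}-1/m>0,
\]
which always holds for bounded outcomes.

Let $H_k=(V_0,\dots,V_k)$ and $I_k=\I(A=b_k)$. Define the sequential regressions by $B_{s+1}=Y$ and $B_k=\E[B_{k+1}\mid H_{k-1},A=b_k]$ for $k=s,\dots,1$, and set $B_0=0$. For $0\le j<s$ and $0\le k\le s$, let
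\[
p_j=P(A=b_{j+1}\mid H_j),\qquad o_j=\frac{1-p_j}{p_j},\qquad W_k=I_k\prod_{j<k}o_j .
\]
Put $r_0=o_0$ and $r_j=o_{j-1}o_j$ for $j\ge1$. By Bayes' rule, $r_j$ for $j\ge1$ is the ratio of the conditional densities of $V_j$ given $H_{j-1}$ in the arms $b_j$ and $b_{j+1}$. With $W_{-1}=I_1$ we have $W_{j+1}=W_{j-1}r_j$.

\begin{lemma}\label{lem:layers}
(a) For every layering,
\[
\psi=\E[\I(A=a_0)Y]+\omega\chi,\qquad \omega=\frac{P(A=a_1)}{P(A=b_0)},\qquad \chi=\E[I_0B_1]=\E[W_sY].
\]
(b) Every layering has $s\ge D(\G)$. If $A\in\mpg(Y)$, some layering has $s=D(\G)$.
\end{lemma}

\begin{example}
The back-door graph has depth $1$. The front-door graph with a covariate that affects $A$, $M$ and $Y$ has depth $2$, through the path $X\to M\to Y$. Deleting $X\to M$ lowers the depth to $1$, with layers $\{M\}$ and $\{X,Y\}$. The graph in Figure 2(d) of \cite{GN}, which has $A\leftrightarrow L$ and $M\leftrightarrow Y$, has depth $3$, through $X\to M\to L\to Y$.
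\end{example}

\section{Influence function based estimation with unbounded weights}\label{sec:est}

Let $\varphi=\sum_{k=0}^sW_k(B_{k+1}-B_k)$ and
\[
\Phi=\I(A=a_0)Y+\omega\varphi-\psi+\chi\,\frac{\I(A=a_1)-\omega I_0}{P(A=b_0)} .
\]
For the standard layering, $\omega=1$ and the last term vanishes. Then $\Phi$ is the nonparametric efficient influence function of \cite[Lemma 2]{GN}, whose terms telescope within each layer. Below, $\lesssim$ hides constants that depend only on $(s,\gamma,m,\Gamma,K)$.

\begin{lemma}\label{lem:moments}
We have $\|W_k\|_{[\theta^k]}\le\Gamma^k$ and $\|\varphi\|_{[\eta]}\lesssim1$. In particular, $\|\Phi\|_2\lesssim1$ if $\eta\ge1/2$.
\end{lemma}

For bounded $Y$, the condition $\eta\ge1/2$ reads $\gamma\ge1/(2^{1/s}-1)$. The thresholds for $s=1,2,3$ are $1$, $1+\sqrt2$ and about $3.85$. Applying H\"older's inequality directly to the product of odds would require $\gamma\ge2s-1$.

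Given $n$ independent observations, split them into three equal folds. On the first, fit the regressions $\hat B_k(H_{k-1})$ and either the ratios $\hat r_j(H_j)\ge0$ or the probabilities $\hat p_j(H_j)$, by any method. Form weights $\hat W_k$ by one of the two rules below; the second rule uses the second fold. On the third fold, average
\[
\hat\varphi=\sum_{k=0}^s\hat W_k(\hat B_{k+1}-\hat B_k),\qquad \hat B_0=0,\quad\hat B_{s+1}=Y,\quad \hat W_0=I_0 .
\]
Rotate the folds cyclically, as in cross-fitting \cite{DML}, and let $\hat\chi$ be the mean of the three averages. The estimator is
\[
\hat\psi=P_n[\I(A=a_0)Y]+\hat\omega\hat\chi ,
\]
where $P_n$ is the sample mean and $\hat\omega$ is the ratio of sample proportions.

\subsection{Clipped weights from fitted density ratios}

Let $\eps_j\in(0,1]$ be the order of the error of $\hat r_j$, in the sense of \eqref{eq:ratioerr} below. Put $j'=\max(j-1,0)$, $q_j=\eps_j^{2\theta^{j'}}$ and $L_{j,i}=\Gamma^iq_j^{1-\kappa^i}$. Starting from $\hat W_{-1}=I_1$ and $\hat W_0=I_0$, define
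\begin{equation}\label{eq:clip}
\hat W_{j+1}=\min\big\{\min(\hat W_{j-1},L_{j,j'})\,\hat r_j,\ L_{j,j+1}\big\}.
\end{equation}
The inner clip limits the magnification of errors in $\hat r_j$. The outer clip controls the moments of the new weight.

\subsection{Screened weights from fitted treatment probabilities}

Truncate $\hat p_j$ to $[1/n,1-1/n]$. Let $\hat o_j=(1-\hat p_j)/\hat p_j$ and $l_j=\lfloor\log_2\hat o_j\rfloor$. A \emph{$j$-cell} is a set of histories $H_j$ with a given value of $(l_0,\dots,l_j)$. Let $N(C,a)$ count the second-fold observations in the cell $C$ with $A=a$. We \emph{keep} a $j$-cell $C$ if
\begin{equation}\label{eq:screen}
\min_aN(C,a)\ge\log n\qquad\text{and}\qquad 2^{l_j}N(C,b_{j+1})\le12\,N(C,b_j),
\end{equation}
and we set
\begin{equation}\label{eq:screened}
\hat W_k=I_k\hat R_k,\qquad \hat R_k=\prod_{j<k}\hat o_j\,\I(H_j\text{ lies in a kept $j$-cell}).
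\end{equation}
A large fitted weight is thus retained if the held-out counts support it up to a constant factor. The rule uses no unknown quantity. Comparing fitted weights with treatment frequencies on their level sets is the idea of calibration \cite{vdL}. Here the comparison is one-sided, and it conditions on the levels of all earlier odds so as to control their product.

\section{Asymptotic properties and robustness}\label{sec:asymp}

As in \cite{GN}, the error of a regression is measured against its fitted pseudo-outcome. With the fits held fixed, let $e_k=\E[\hat B_{k+1}\mid H_{k-1},A=b_k]-\hat B_k$. For deterministic $\delta_k\in(0,1]$, consider the conditions
\begin{equation}\label{eq:regerr}
\|I_ke_k\|_2\le K\delta_k,\qquad\|\hat B_k\|_m\le K\qquad(1\le k\le s).
\end{equation}
Accuracy is required only in the arm in which the regression is fitted.

Each parameterization comes with exponents $\alpha_j$ and a set $\J$ of pairs $(j,k)$. The product $\eps_j\delta_k$ is replaced by
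\begin{equation}\label{eq:rho}
\rho_{jk}=\min\Big\{\eps_j^{\,x}\delta_k^{\,y}:\ x,y\in[0,1],\ \ \alpha_jx+\kappa^k\Big(\frac y2+\frac{1-y}m\Big)\le1\Big\},
\end{equation}
and the overall rate is
\[
\mathcal R_n=n^{-\min(\eta,1/2)}+\sum_{(j,k)\in\J}\rho_{jk}.
\]
We say that $\hat\psi$ \emph{has rate $\mathcal R_n$} under given conditions on the fits if the following is true. For each $\epsilon>0$ there are $C_\epsilon$ and $n_\epsilon$, depending only on $(\epsilon,s,\gamma,m,\Gamma,K)$, such that for $n\ge n_\epsilon$,
\[
\Pr\big(\text{the conditions hold in all folds and }|\hat\psi-\psi|>C_\epsilon\mathcal R_n\big)\le\epsilon .
\]

\subsection{Sequential regressions and direct density ratio estimation}

\begin{theorem}\label{thm:ratio}
The estimator with weights \eqref{eq:clip} has rate $\mathcal R_n$ under \eqref{eq:regerr} and
\begin{equation}\label{eq:ratioerr}
\E\Big[I_{j+1}\frac{(\hat r_j-r_j)^2}{1+\hat r_j+r_j}\Big]\le K^2\eps_j^2\qquad(0\le j<s),
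\end{equation}
where $\alpha_j=\kappa^{j'}/2$ and $\J=\{(j,k):0\le j<k\le s,\ k-j\text{ odd}\}$.
\end{theorem}

Condition \eqref{eq:ratioerr} is implied by the bound $\|\hat r_j-r_j\|_2\le K\eps_j$, in the norm used in \cite{GN}.

\subsection{Sequential regressions and Bayes' rule}

\begin{theorem}\label{thm:bayes}
Let $(\log n)^{s+1}/n\le\eps_j^2\le1$. The estimator with weights \eqref{eq:screened} has rate $\mathcal R_n$ under \eqref{eq:regerr} and
\begin{equation}\label{eq:bayeserr}
\|\hat p_j-p_j\|_2\le K\eps_j\qquad(0\le j<s),
\end{equation}
where $\alpha_j=\kappa^j(\kappa-1/2)$ and $\J=\{(j,k):0\le j<k\le s\}$.
\end{theorem}

The fitted probabilities need not satisfy any overlap condition or be compatible with one another. Both theorems yield asymptotic linearity and multiple robustness.

\begin{corollary}\label{cor:al}
Fix $P$, and suppose that the conditions on the fits in Theorem~\ref{thm:ratio} or Theorem~\ref{thm:bayes} hold with $K$ replaced by $O_P(1)$.
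\begin{itemize}
\item[(a)] Suppose that $\eta>1/2$ or $\gamma=\infty$, that all $\eps_j$ and $\delta_k$ tend to zero, and that $\rho_{jk}=o(n^{-1/2})$ for all $(j,k)\in\J$. Then
\[
\hat\psi-\psi=P_n\Phi+o_P(n^{-1/2}).
\]
\item[(b)] If $\min(\eps_j,\delta_k)\to0$ for all $(j,k)\in\J$, then $\hat\psi$ is consistent. For bounded outcomes and regression fits this applies to every $\gamma>0$.
\end{itemize}
\end{corollary}

\subsection{Special cases and connections to earlier results}

Take $\gamma=\infty$, $m=2$ and the standard layering. Then $x=y=1$ is feasible in \eqref{eq:rho}, so $\rho_{jk}=\eps_j\delta_k$. The pairs with $k-j$ odd are the pairs of opposite treatment levels in \cite[Theorem 4]{GN}. When true and fitted ratios are bounded, telescoping bounds the error of a layer by a multiple of the sum of the errors of its variables. Corollary~\ref{cor:al} then gives the same expansion under the same product conditions. In a saturated model, the $p_j$ are, up to complementation, among the binary regressions in \cite[Theorem 6]{GN}, and the conditions of that theorem are recovered in the same way.

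\begin{example}
In the first simulation of \cite{GN}, the log odds of treatment are affine in Gaussian mediators, with bounded coefficients. The ratios are unbounded, but \eqref{eq:overlap} holds for all finite $\gamma$ and $m$. Any fixed $x=y<1$ is feasible in \eqref{eq:rho} once $\gamma$ and $m$ are large. Suppose that the fits are consistent and the fitted regressions have bounded moments of every order. Then the screened estimator is asymptotically linear whenever $\eps_j\delta_k=O(n^{-1/2-c})$ for all $j<k$ and some $c>0$.
\end{example}

\begin{example}
Let $m=\infty$ and $\kappa^s<2$, and let all errors in Theorem~\ref{thm:bayes} equal $n^{-t}$. The largest term is $\rho_{s-1,s}=n^{-t(1+x)}$, where $x=(2-\kappa^s)/\{\kappa^{s-1}(2\kappa-1)\}$. For the front-door graph with $\gamma=4$, the familiar requirement $t>1/4$ becomes $t>15/37$.
\end{example}

\section{On efficiency bounds and minimax optimality}\label{sec:lower}

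We now treat the fits as black boxes, following \cite{BKW,JS}. An \emph{instance} consists of a law $P\in\mathcal P(\G)$ on real-valued variables, with $A$ binary, together with deterministic fitted functions. It must satisfy \eqref{eq:overlap}, \eqref{eq:regerr}, and whichever of \eqref{eq:ratioerr} and \eqref{eq:bayeserr} belongs to the parameterization. An estimator may use the $n$ observations, the fits, the graph, and all constants and error bounds.

\begin{theorem}\label{thm:lower}
Suppose that the layering has length $s=D(\G)$. There are positive $\Gamma_0,K_0,c_0$, depending only on $(s,\gamma,m)$, such that the following holds for $\Gamma\ge\Gamma_0$ and $K\ge K_0$.
\begin{itemize}
\item[(a)] If $\eta<1/2$, the Cram\'er--Rao bounds for $\psi$ over one-parameter submodels of $\mathcal P(\G)$ satisfying \eqref{eq:overlap} are unbounded.
\item[(b)] Let $\delta_s\ge n^{-1/2}$ if $\eta\ge1/2$, and $\delta_s\ge n^{1/m-1/2}$ otherwise. For fitted ratios, assume also that $\eps_0\le\dots\le\eps_{s-1}$. Then, in either parameterization, every estimator $\tilde\psi$ has an instance on which
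\[
\Pr\big(|\tilde\psi-\psi|\ge c_0\mathcal R_n\big)\ge1/4 .
\]
\end{itemize}
\end{theorem}

By Lemma~\ref{lem:layers}, the theorem applies to every graph with $A\in\mpg(Y)$ and positive depth. Where both the upper and the lower bound apply, $\mathcal R_n$ is the minimax rate. In particular, uniform root-$n$ estimation is possible if and only if
\[
\Big(1+\frac1\gamma\Big)^{D(\G)}\Big(\frac12+\frac1m\Big)\le1\qquad\text{and}\qquad\max_{(j,k)\in\J}\rho_{jk}=O(n^{-1/2}).
\]
The lower bound holds within $\mathcal P(\G)$. Once a shortest layering has been chosen, no further use of the factorization can improve the rate.

\begin{remark}\label{rem:norm}
Sharpness refers to the error measures used here, and stronger norms can give better rates. The product condition for fitted probabilities is nevertheless insufficient even in the norms of \cite{GN}. If \eqref{eq:regerr} is imposed on $\|e_k\|_2$ and all error bounds equal $\eps$, our construction still gives a lower bound of order $\eps^{1+\gamma/(\gamma+2)}$. This exceeds $\eps^2$ for every finite $\gamma$, and the exponent agrees with the sufficient condition in \cite{Dorn} for the back-door model.
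\end{remark}

\section{Discussion}\label{sec:disc}

A moment condition on the treatment probabilities can replace the boundedness assumptions in the estimation of primal fixable effects. Each alternation between the treatment's district and its complement multiplies the integrability exponent by $\gamma/(1+\gamma)$. This determines both the overlap needed for root-$n$ estimation and the accuracy needed from each nuisance fit.

Several questions remain. When $A\notin\mpg(Y)$, a layering of length $D(\G)$ may not exist, and in that case we prove only upper bounds. The lower bounds do not impose Verma or inequality constraints. The clipped estimator needs to know $\gamma$, $\Gamma$ and the orders of the ratio errors. We have not treated the targeted or density-based estimators of \cite{GN}. Finally, the constants in \eqref{eq:screen} were chosen for the proof, and their finite-sample performance has not been studied.

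\appendix
\section{Proofs}

\subsection{Moving a weight between treatment arms}

Let $\mathcal F\subseteq\sigma(O\setminus\{A,Y\})$ and $p=P(A=a\mid\mathcal F)$. Jensen's inequality gives $\|1/p\|_\gamma\le\Gamma$; in particular $P(A=a)\ge1/\Gamma$. For $\mathcal F$-measurable $f$, apply H\"older's inequality to $|f|^t=(|f|^{\kappa t}p)^\theta p^{-\theta}$. Since $\theta/(1-\theta)=\gamma$,
\begin{equation}\label{eq:primal}
\|f\|_t\le\Gamma\,\|\I(A=a)f\|_{\kappa t}\qquad(1\le t\le\infty).
\end{equation}
This is the usual change-of-measure inequality for R\'enyi divergence, and iterating it resembles the group privacy argument in \cite{Mir}.

For $U=\I(A\ne a)u$ with $u$ $\mathcal F$-measurable, define $TU=\I(A=a)u(1-p)/p$. For $\mathcal F$-measurable $f\ge0$,
\[
\E[|TU|f]=\E[|U|f]\le\|U\|_{[z]}\|f\|_{1/z}\le\Gamma\|U\|_{[z]}\|\I(A=a)f\|_{1/(\theta z)} .
\]
By duality, and whenever the expectations exist,
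\begin{equation}\label{eq:transfer}
\|TU\|_{[\theta z]}\le\Gamma\|U\|_{[z]},\qquad \E[(TU)f]=\E[Uf].
\end{equation}
Write $T_j$ for this operator when $\mathcal F=\sigma(H_j)$ and $a=b_{j+1}$. Then $W_{j+1}=T_jW_j$.

\subsection{Proofs of Lemmas~\ref{lem:layers} and~\ref{lem:moments}}

We begin with Lemma~\ref{lem:moments}. Iterating \eqref{eq:transfer} from $\|W_0\|_{[1]}\le1$ bounds $W_k$. Let $t_k=m\theta^{s-k}$, which exceeds $1$ because $\eta>0$. Jensen's inequality and \eqref{eq:primal} give
\[
\|B_k\|_{t_{k-1}}\lesssim\|I_kB_k\|_{t_k}\le\|B_{k+1}\|_{t_k}.
\]
All these norms are therefore bounded. By H\"older's inequality, $W_k(B_{k+1}-B_k)$ is bounded in $\|\cdot\|_{[z]}$ for $z=\theta^k-1/t_k=\kappa^{s-k}\eta\ge\eta$. This bounds $\varphi$, and the other terms of $\Phi$ are bounded in $L^2$.

For Lemma~\ref{lem:layers}(a), note that $X^\circ\cup\{A\}$ is ancestral before $A$ is deleted. Given $A=a$, the law therefore factorizes along the pillow graph, with kernel $P(x^\circ\mid a)$ at $X^\circ$. Only the kernels of active nodes depend on $a$. The integral in \eqref{eq:id} evaluates each active kernel at its type, and nodes outside an ancestral set containing $Y$ integrate out. The product of the kernels in $V_k$ is a version of $P(V_k\in\cdot\mid H_{k-1},A=b_k)$. The choice of version is immaterial, since $H_{k-1}$ has equivalent laws in the two arms. So the integral equals $\E[B_1\mid A=b_0]$. Finally, $\E[W_kB_{k+1}]=\E[W_kB_k]=\E[W_{k-1}B_k]$ for $k\ge1$, which gives $\E[W_sY]=\E[I_0B_1]$.

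For (b), the layer index never decreases along a path and increases at each change of type, so $s\ge D(\G)$. Suppose that $Y$ is active. For each ancestor $v$ of $Y$, let $d(v)$ be the largest number of changes on a path from $v$ to $Y$. Then $d$ does not increase along arrows, and an active $v$ has type $a_Y$ exactly when $d(v)$ is even. Hence $V_k=\{v:d(v)=D(\G)-k\}$ is a layering. \hfill$\square$

\subsection{A common reduction for Theorems~\ref{thm:ratio} and~\ref{thm:bayes}}\label{app:reduction}

Condition on the first two folds. Let $W^\circ=\hat W_{j-1}r_j$ for clipped weights and $W^\circ=T_j\hat W_j$ for screened weights. The error introduced at step $j$ is $\Delta_j=\hat W_{j+1}-W^\circ$. In the clipped case, $W^\circ=T_jT_{j-1}\hat W_{j-1}$ for $j\ge1$ and $W^\circ=W_1$ for $j=0$. So in both cases
\begin{equation}\label{eq:telescope}
\hat W_k-W_k=\sum_{j:(j,k)\in\J}T_{k-1}\cdots T_{j+1}\Delta_j .
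\end{equation}
Call a pair of random variables $(U,f)$ \emph{$j$-small} if $U\ge0$, $0\le f\le1$ and
\[
\|U\|_{[\theta^{j+1}]}\lesssim1,\qquad \E[Uf^{1/\alpha_j}]\lesssim\eps_j^{1/\alpha_j}.
\]
The next two subsections prove the following claim, for screened weights on an event whose probability tends to one uniformly.

\textbf{Claim.} \emph{For each $j$, $|\Delta_j|$ is at most a sum of four or fewer products $Uf$ of $j$-small pairs.}

The proofs are by induction on $j$. By \eqref{eq:transfer}, the claim up to index $j-1$ implies
\begin{equation}\label{eq:induct}
\|\hat W_i\|_{[\theta^i]}\lesssim1\quad(0\le i\le j),\qquad\|W^\circ\|_{[\theta^{j+1}]}\lesssim1,
\end{equation}
so these bounds are available at step $j$. The full claim gives the first bound for all $i\le s$.

We now deduce the theorems from the claim. Let $x\in(0,1]$ and $\lambda=\alpha_jx\le1$. For a $j$-small pair, write $Uf=U^{1-\lambda}(Uf^{1/\lambda})^\lambda$ and note that $f^{1/\lambda}\le f^{1/\alpha_j}$. H\"older's inequality gives
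\[
\|Uf\|_{[(1-\lambda)\theta^{j+1}]}\le\|U\|_{[\theta^{j+1}]}^{1-\lambda}\,\E[Uf^{1/\alpha_j}]^\lambda\lesssim\eps_j^x .
\]
The resulting bound is immediate for $x=0$. By \eqref{eq:transfer},
\begin{equation}\label{eq:key}
\|T_{k-1}\cdots T_{j+1}\Delta_j\|_{[(1-\alpha_jx)\theta^k]}\lesssim\eps_j^x .
\end{equation}

Since $\E[W_k\hat B_k]=\E[W_{k-1}\hat B_k]$, the sum $\sum_{k=0}^s\E[W_k(\hat B_{k+1}-\hat B_k)]$ telescopes to $\chi$. This gives the remainder identity of \cite[Lemma 3]{GN},
\[
\E\hat\varphi-\chi=\sum_{k=1}^s\E[(\hat W_k-W_k)I_ke_k].
\]
Let $(x,y)$ be feasible in \eqref{eq:rho} and put $z=(1-\alpha_jx)\theta^k$. Then $z\ge y/2+(1-y)/m$. As $\|I_ke_k\|_m\le2K$, interpolation gives
\[
\|I_ke_k\|_{1/z}\le\|I_ke_k\|_2^y\,\|I_ke_k\|_m^{1-y}\lesssim\delta_k^y .
\]
Combine this with \eqref{eq:telescope} and \eqref{eq:key}, choosing $(x,y)$ separately for each pair. We obtain $|\E\hat\varphi-\chi|\lesssim\sum_\J\rho_{jk}$.

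Next, \eqref{eq:induct} and \eqref{eq:regerr} give $\|\hat\varphi\|_{[\eta]}\lesssim1$. For independent centered variables and $1\le t\le2$, the von Bahr--Esseen inequality \cite{vBE} states that $\E|\sum Z_i|^t\le2\sum\E|Z_i|^t$. Take $1/t=1-\min(\eta,1/2)$. The third-fold average then differs from $\E\hat\varphi$ by $O_P(n^{-\min(\eta,1/2)})$, uniformly. The errors of $\hat\omega$ and $P_n[\I(A=a_0)Y]$ are uniformly $O_P(n^{-1/2})$. Both theorems follow.

\subsection{Proof of the claim for clipped weights}

Write $r=r_j$, $\hat r=\hat r_j$, $q=q_j=\eps_j^{1/\alpha_j}$, $L'=L_{j,j'}$ and $L=L_{j,j+1}$. Define
\[
f=\frac{|\hat r-r|}{1+\hat r+r},\qquad F_1=\{\hat W_{j-1}>L'\}\cup\{W^\circ>L\},\qquad F_2=\{\hat r>2(1+r)\}.
\]
Compare both $\hat W_{j+1}$ and $W^\circ$ with the value of \eqref{eq:clip} at the true ratio. This gives
\[
|\Delta_j|\le W^\circ\I_{F_1}+3\hat W_{j-1}(1+r)f+\hat W_{j+1}\I_{F_2}.
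\]

\emph{First term.} If $\gamma=\infty$, then $\hat W_{j-1}\le\Gamma^{j'}$ and $W^\circ\le\Gamma^{j+1}$, so $F_1$ is null. Let $\gamma<\infty$. If $U\ge0$, $i\ge1$ and $\|U\|_{[\theta^i]}\lesssim1$, then $U$ has a bounded moment of order $1+1/(\kappa^i-1)$, and hence
\[
\E[U\,\I(U>q^{1-\kappa^i})]\lesssim q .
\]
Apply this to $W^\circ$ with $i=j+1$. The event $\{\hat W_{j-1}>L'\}$ is empty for $j\le1$. For $j\ge2$, use $\E[r\mid H_{j-1},A=b_{j+1}]=1$ and apply the same bound to $\hat W_{j-1}$. Thus $\E[W^\circ\I_{F_1}]\lesssim q$, and $(W^\circ,\I_{F_1})$ is $j$-small.

\emph{Second term.} By \eqref{eq:induct}, $U=\hat W_{j-1}(1+r)$ has the required norm. Under the measure $I_{j+1}(1+r)\,dP$, the $[\theta^{j'}]$-norm of $\hat W_{j-1}$ is bounded. Indeed, $\hat W_{j-1}\le1$ for $j\le1$, and for $j\ge2$ the factor $1+r$ has conditional mean $2$. As $1/\alpha_j=2\theta^{j'}$, H\"older's inequality under this measure and \eqref{eq:ratioerr} give
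\[
\E[Uf^{1/\alpha_j}]\lesssim\E[I_{j+1}(1+r)f^2]^{\theta^{j'}}\lesssim q .
\]

\emph{Third term.} On $F_2$ we have $\hat r\le6(\hat r-r)^2/(1+\hat r+r)$. Hence $U=\hat W_{j+1}\I_{F_2}$ satisfies $\E U\lesssim L'\eps_j^2\lesssim q$. Also $U\le L$. With $z=\theta^{j+1}$,
\[
\|U\|_{[z]}\le(\E U)^{1-z}L^z\lesssim q^{1-z\kappa^{j+1}}=1 .
\]
So $(U,1)$ is $j$-small. \hfill$\square$

\subsection{Proof of the claim for screened weights}

Truncation adds at most $1/n\le\eps_j$ to the error of $\hat p_j$. There are $O(\log^sn)$ cells. If a count $N(C,a)$ has mean $\nu$ given the first fold, Bernstein's inequality gives
\[
\Pr\{|N(C,a)-\nu|>(\nu+\log n)/4\}\le2n^{-1/35}.
\]
We work on the event that no such deviation occurs. On it, a count of at least $\log n$ is within a factor $5/3$ of its mean, and a smaller count implies $P(C,A=a)\le5\log n/n$.

Fix $j$ and omit it from $p,\hat p,o,\hat o,\eps$ and $\alpha$. On a $j$-cell $C$ of positive probability, let
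\[
\bar o=\frac{P(C,A=b_j)}{P(C,A=b_{j+1})},\qquad\bar R=\sup_C\hat R_j .
\]
The earlier levels and screening decisions are constant on $C$, so $\hat R_j\le\bar R\le2^j\hat R_j$. Define
\[
\bar W=I_{j+1}\bar R\,\bar o,\qquad U=I_{j+1}\bar R\min(\hat o,72\bar o).
\]
Apply \eqref{eq:transfer} to $I_j\bar R$, with $\mathcal F$ generated by the $j$-cells. Together with \eqref{eq:induct}, this gives $\|U\|_{[\theta^{j+1}]}\le72\|\bar W\|_{[\theta^{j+1}]}\lesssim1$.

Let $F_1$ be the union of the cells that fail the first test in \eqref{eq:screen}. Let $F_2$ be the union of those that pass it and fail the second. Outside $F_1$, the ratio of counts is within a factor $3$ of $\bar o$. On kept cells, therefore, $\hat o\le72\bar o$ and $\hat W_{j+1}\le U$. On $F_2$, $\hat o>4\bar o$ and $\bar W\le U$. Put
\[
f_+=\Big(1-\frac o{\hat o}\Big)_+=\frac{(p-\hat p)_+}{p(1-\hat p)},\qquad f_-=\Big(1-\frac{\hat o}o\Big)_+=\frac{(\hat p-p)_+}{\hat p(1-p)} .
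\]
Then
\[
|\Delta_j|\le W^\circ f_-+Uf_++W^\circ\I_{F_2}+W^\circ\I_{F_1}.
\]
Let $\beta=(1/2+1/\gamma)^{-1}$, so that $1/\alpha=\beta\theta^j$ and $1<\beta\kappa\le2$. Both $f_\pm$ are at most $|\hat p-p|/\{p(1-p)\}$, so $\|f_\pm\|_\beta\lesssim\eps$. Consequently, for any $U'\ge0$,
\begin{equation}\label{eq:easy}
\E[U'f_\pm^{1/\alpha}]\le\|U'\|_{[\theta^j]}\,\E[f_\pm^\beta]^{\theta^j}\lesssim\|U'\|_{[\theta^j]}\,\eps^{1/\alpha}.
\end{equation}

\emph{First term.} By \eqref{eq:transfer}, $\E[W^\circ f_-^{1/\alpha}]=\E[\hat W_jf_-^{1/\alpha}]$, and \eqref{eq:easy} applies.

\emph{Second term.} Let $U'=U\I(\hat o<1)$, which is at most $I_{j+1}\bar R\min(1,72\bar o)$. For $1\le t<\infty$,
\[
\E[(U')^t]\le72\,\E[I_{j+1}\bar R^t\bar o]=72\,\E[I_j\bar R^t].
\]
So $\|U'\|_t\lesssim\|\hat W_j\|_t$ for all $1\le t\le\infty$, and \eqref{eq:easy} applies to $U'$. On $\{\hat o\ge1\}$ we have $f_+\le2|\hat p-p|/p$. Therefore
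\[
\E[U\I(\hat o\ge1)f_+^{1/\alpha}]\lesssim\|U\|_{[\theta^{j+1}]}\,\E\big[|\hat p-p|^{\beta\kappa}p^{1-\beta\kappa}\big]^{\theta^{j+1}}\lesssim\eps^{1/\alpha}.
\]
The first step uses that $U$ vanishes unless $A=b_{j+1}$. The second is H\"older's inequality, with $\beta\kappa/2+(\beta\kappa-1)/\gamma=1$.

\emph{Third term.} We have $\E[o\mid C,A=b_{j+1}]=\bar o$. By Markov's inequality, $o\le2\bar o$ with conditional probability at least $1/2$. For $C\subseteq F_2$, this event implies $f_+\ge1/2$. Since $\bar W$ is constant on $C\cap\{A=b_{j+1}\}$,
\[
\E[W^\circ\I_{F_2}]=\E[\hat W_j\I_{F_2}]\le\E[\bar W\I_{F_2}]\le2^{1+1/\alpha}\,\E[Uf_+^{1/\alpha}]\lesssim\eps^{1/\alpha}.
\]

\emph{Fourth term.} Write $F_1=F'\cup F''$, according to whether the small count is in arm $b_j$ or in arm $b_{j+1}$. Both $P(F',A=b_j)$ and $P(F'',A=b_{j+1})$ are $\lesssim(\log n)^{s+1}/n\le\eps^2$. By \eqref{eq:transfer}, \eqref{eq:induct} and H\"older's inequality,
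\[
\E[W^\circ\I_{F_1}]\le\E[\hat W_j\I_{F'}]+\E[W^\circ\I_{F''}]\lesssim\eps^{2\theta^{j+1}}\le\eps^{1/\alpha},
\]
where the last step uses $\beta\kappa\le2$. All four pairs are $j$-small. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:al}}

We may restrict to the screening event and to an event of arbitrarily high probability on which the conditions hold with a fixed $K$. Since $\kappa^k/m<1$, both $(x,0)$ and $(0,y)$ are feasible in \eqref{eq:rho} for small positive $x$ and $y$. This proves (b).

For (a), the bias is $o(n^{-1/2})$ by Appendix~\ref{app:reduction}. We show that $\|\hat\varphi-\varphi\|_2\to0$. By \eqref{eq:telescope} and \eqref{eq:key}, $\|\hat W_k-W_k\|_1\to0$. The differences $D_k=B_k-\hat B_k$ satisfy $D_{s+1}=0$ and $D_k=e_k+\E[D_{k+1}\mid H_{k-1},A=b_k]$. Since $\kappa^s\le2$, \eqref{eq:primal} gives
\[
\|D_k\|_{\kappa^{k-1}}\lesssim\|I_kD_k\|_{\kappa^k}\le K\delta_k+\|D_{k+1}\|_{\kappa^k}.
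\]
So $\|D_k\|_1\to0$, and $\hat\varphi\to\varphi$ in $P$-measure.

If $\eta>1/2$, then $\hat\varphi-\varphi$ is bounded in $L^t$ for some $t>2$, and $L^2$ convergence follows. If $\gamma=\infty$, the weights are bounded and the same recursion gives $\|D_k\|_2\to0$. The remaining terms $(\hat W_k-W_k)(B_{k+1}-B_k)$ tend to zero in $L^2$ by dominated convergence.

Chebyshev's inequality in each fold now gives $\hat\chi=P_n\varphi+o_P(n^{-1/2})$. Combining this with $\hat\omega-\omega=P_n[\I(A=a_1)-\omega I_0]/P_nI_0$ gives the expansion. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

We use mixtures over random signs, as in \cite{RTLV,BKW,JS}. They are built around a law under which overlap deteriorates at every layer. In this subsection constants depend only on $(s,\gamma,m)$.

\paragraph{Embedding in the graph.}
Take a path to $Y$ with $s$ changes of type. Let $v_i$ be the first active node in its $i$th run of equal types, for $0\le i\le s$. Necessarily $v_i\in V_i$. Consider any law of finitely valued variables $(A,G_0,\dots,G_s)$, with $Y$ a function of $(G_0,\dots,G_s)$.

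Let $v_i$ store $(G_0,\dots,G_i)$, coded as a real number. It reads the earlier coordinates from its predecessor on the path and draws $G_i$ given them and $A$. The other path nodes after $v_0$ copy their predecessors. The node $Y$ is an exception in that it stores only the outcome. If $v_0=X^\circ$, place $G_0$ in a member of $X^\circ$ that points to the next path node, and copy it along a directed path of pillow arrows to $A$. Make all other variables constant. The resulting law is in $\mathcal P(\G)$, and $\sigma(H_i)=\sigma(G_0,\dots,G_i)$ for $i<s$.

\paragraph{The base law.}
Fix $(j,k)\in\J$ and $q\in(0,1]$. Put $\mu_i=16^{-i-1}q^{\kappa^i}$ and $\tau=q^{-\kappa^k/m}$. Define a law $P_0$ of $A$ and an index $J\in\{-1,\dots,k\}$ by
\[
P_0(J=i,A=b_i)=\mu_i,\qquad P_0(J=i,A=b_{i+1})=\mu_{i+1}\qquad(0\le i<k),
\]
and $P_0(J=k,A=a)=\mu_k$ for both $a$. Split the remaining mass, which is at least $4/5$, equally between the arms at $J=-1$. Independently, let $\xi$ be uniform on $\{1,\dots,8n^2\}$, and let $\iota$ and $S$ be uniform signs.

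Set $G_i=\I(J\ge i)$. Append $\xi$ to $G_0$, $\iota\I(J\ge j)$ to $G_j$, and $S\I(J=k)$ to $G_k$. Let $Y=\tau S\I(J=k)$. The fitted probabilities or ratios are those of $P_0$. The fitted regressions are $\hat B_i=0$ for $i\le k$ and $\hat B_i=\tau S\I(J=k)$ for $i>k$. Hence $e_i=0$ for $i\ne k$.

Every law below has a density in $[1/2,3/2]$ with respect to $P_0$. Under any such law, $\|Y\|_m\lesssim1$. On $\{J=i\}$ with $0\le i<k$, the inverse treatment probabilities given $(G_0,\dots,G_s)$ are $\lesssim\mu_i/\mu_{i+1}\asymp q^{-\kappa^i/\gamma}$, and this event has probability $\lesssim q^{\kappa^i}$. Elsewhere they are bounded. So \eqref{eq:overlap} holds for large $\Gamma_0$ and $K_0$. Moreover $o_i\asymp\mu_i/\mu_{i+1}$ on $\{J\ge i\}$ for $i<k$, so
\begin{equation}\label{eq:mass}
\mu_k\prod_{i<k}o_i\asymp q\qquad\text{on }\{J=k\}.
\end{equation}

\paragraph{Part (a) and the sampling term.}
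Take $(j,k)=(s-1,s)$ and the densities $1+vS\I(J=s)$, $|v|\le1/4$. They leave the law of $(H_{s-1},A)$ unchanged, so all fitted probabilities and ratios are exact. By \eqref{eq:mass}, $\psi$ is linear in $v$, with slope $\tau\mu_s(1+\omega\prod_{i<s}o_i)\gtrsim\tau q$. The Fisher information at $v=0$ is $2\mu_s$. The Cram\'er--Rao bound is thus $\gtrsim\tau^2q^2/\mu_s\asymp q^{\kappa^s(2\eta-1)}$. Letting $q\to0$ proves (a).

For $\eta\ge1/2$ choose $q=1$ and $v=\pm n^{-1/2}/4$. Otherwise choose $q^{\kappa^s}=1/n$ and $v=\pm1/4$. In both cases $\|I_se_s\|_2\lesssim\tau|v|\sqrt{\mu_s}\lesssim\delta_s$. Each law has $\chi^2$-divergence $2\mu_sv^2\le1/(2048n)$ from $P_0$. By Pinsker's inequality, the two $n$-fold products are within $1/4$ in total variation. Their values of $\psi$ differ by $\gtrsim n^{-\min(\eta,1/2)}$.

\paragraph{The term $\rho_{jk}$.}
Put $\zeta=1-\kappa^k/m>0$ and $c=\kappa^k(1/2-1/m)$. The constraint in \eqref{eq:rho} is $\alpha_jx+cy\le\zeta$. Linear programming duality gives
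\[
\log(1/\rho_{jk})=\min_{\ell\ge0}\big\{\zeta\ell+(\log(1/\eps_j)-\alpha_j\ell)_++(\log(1/\delta_k)-c\ell)_+\big\}.
\]
Take $q=e^{-\ell}$ at a minimizer, $u=\frac14\min(1,\eps_jq^{-\alpha_j})$ and $v=\frac14\min(1,\delta_kq^{-c})$. Then
\begin{equation}\label{eq:dual}
q\tau uv=\rho_{jk}/16 .
\end{equation}
For $\sigma\in\{\pm1\}^{8n^2}$ and $t\in\{\pm1\}$, define
\[
\frac{dP_{\sigma,t}}{dP_0}=1+\sigma_\xi\iota\{u\I_F+tvS\I(J=k)\},
\]
where $F=\{J>j\}$ for fitted probabilities and $F=\{J\ge j,A=b_j\}$ for fitted ratios. Write $z=1+u\sigma_\xi\iota$.

Averaging over $\iota$ shows that the laws of $(\xi,A)$ and of $(H_i,A)$ for $i<j$ are unchanged, and that $\E[\I(A=a_0)Y]=0$. Also $|e_k|\lesssim\tau v\I(J\ge k-1)$, so
\[
\|I_ke_k\|_2\lesssim\tau v\sqrt{\mu_k}\lesssim vq^c\le\delta_k .
\]
Since $Y$ is a function of $H_k$, \eqref{eq:transfer} gives $\chi=\E[W_kY]$. Let $\Pi(z)$ be the value of $\prod_{i<k}o_i$ on $\{J=k\}$. Averaging over $S$, $\iota$ and $\xi$,
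\begin{equation}\label{eq:sep}
\chi(P_{\sigma,t})=\tfrac12\,t\,\tau v\mu_k\{\Pi(1+u)-\Pi(1-u)\}.
\end{equation}
It remains to bound the errors of the weight fits and to compute $\Pi$.

\emph{Fitted probabilities.} For $i>j$, the density of $(H_i,A)$ relative to $P_0$ does not depend on $A$. So only $p_j$ changes, and only on $\{J\ge j\}$. There
\[
o_j=\frac{\mu_j+gz}{\mu_{j+1}+hz},\qquad g=P_0(J>j,A=b_j),\quad h=P_0(J>j,A=b_{j+1}).
\]
We have $g\le2\mu_{j+1}\le\mu_j/8$ and $h\ge\mu_{j+1}$. For $z\in[3/4,5/4]$ it follows that
\[
-\frac43\le\frac{d\log o_j}{dz}\le\frac18-\frac49 .
\]
Therefore $|\hat p_j-p_j|\lesssim u(\mu_{j+1}/\mu_j)\I(J\ge j)$, and
\[
\|\hat p_j-p_j\|_2\lesssim u\mu_{j+1}/\sqrt{\mu_j}\asymp uq^{\alpha_j}\le\eps_j .
\]
The derivative bound also gives $|\Pi(1+u)-\Pi(1-u)|\asymp u\Pi(1)$.

\emph{Fitted ratios.} Here $k-j$ is odd. On $\{J\ge j\}$, the odds of $A=b_j$ given $H_i$ are multiplied by $z$ for $j\le i<k$. For $i\ge k$ they are multiplied by $z'=(z+w)/(1+w)$, where $w=tv\sigma_\xi\iota S\I(J=k)$. Thus $r_j$ is multiplied by $z$ on $\{J\ge j\}$. If $k<s$, then $r_k$ is multiplied by $z/z'=1+O(u)$ on $\{J=k\}$. No other ratio changes, and $\Pi(z)=z\Pi(1)$.

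For $i\in\{j,k\}$ with $i<s$, the left side of \eqref{eq:ratioerr} is $\lesssim u^2\E_0[I_{i+1}\hat r_i\I(J\ge i)]$. For $i=0$ this expectation equals $P_0(J\ge0,A=b_0)\lesssim\mu_0$. For $i\ge1$, $\hat r_i$ has conditional mean one, so the expectation is at most $P_0(J\ge i-1,A=b_{i-1})\lesssim\mu_{i-1}$. Both squared errors are therefore $\lesssim u^2q^{2\alpha_j}\le\eps_j^2\le\eps_i^2$.

In both parameterizations, then, every $P_{\sigma,t}$ forms an instance with the same fits. By \eqref{eq:mass}, \eqref{eq:dual}, \eqref{eq:sep} and $\omega\asymp1$, we have $\psi(P_{\sigma,t})=t\Lambda$, where $\Lambda$ does not depend on $\sigma$ and $|\Lambda|\asymp\rho_{jk}$.

Now draw $\sigma$ uniformly. The $n$ labels $\xi$ are distinct with probability at least $15/16$. Given distinct labels, their signs are independent and average out, so the sample has the same conditional law for $t=1$ and $t=-1$. The two mixtures are therefore within $1/16$ in total variation.

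\paragraph{Conclusion.}
For each term of $\mathcal R_n$ we have found two laws or mixtures that have the same fits, are within $1/4$ in total variation, and have targets separated by a constant multiple of that term. On one of the underlying instances, any estimator errs by at least half the separation with probability at least $3/8$. Taking the largest term proves (b).

For Remark~\ref{rem:norm}, use fitted probabilities with $(j,k)=(0,1)$ and $\tau=1$, so that $\|e_1\|_2\lesssim vq^{1/2}$. Choose $q=\eps^{1/\alpha_0}$, $u=1/4$ and $v=\eps q^{-1/2}/4$. The separation is of order $quv\asymp\eps^{1+\gamma/(\gamma+2)}$. \hfill$\square$

\end{document}
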